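# Lower bounds for LP methods in minimax optimization with arbitrary step bounds

Claude

*Autonomous unpublished manuscript*

We study the LP stage of the Hald–Madsen algorithm when its step bounds may be chosen freely, with full knowledge of the problem. We assume that the LP solver returns a vertex and that the iteration starts in the smooth valley through the solution. Our examples are convex and analytic, with a non-degenerate solution and a positive definite reduced Hessian of condition number $\kappa$. If descent is required within every $M$ steps, the convergence factor can be forced to be at least $1-C/\kappa$ in a valley of dimension $O(\log (M+1))$, where $C$ depends on $M$. If no descent is required, halving the objective error can take $2^{\sqrt{n/8}}$ steps in $n$ variables. In a further family it takes $\kappa^{1-\delta}$ steps, for any fixed $\delta>0$, in a valley of dimension $O(\log\kappa)$.

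*Key words:* Minimax, Linear Programming, Trust Regions, Lower Bounds, Rate of Convergence.

## 1. Introduction

Let $f_1,\dots,f_m$ be smooth functions on $\mathbb R^n$, and let

$$F(x)=\max_{1\le j\le m}f_j(x).\tag{1}$$

Hald and Madsen [6] minimize $F$ in two stages. Stage 1, which comes from [11], obtains its step from the linear program

$$\text{minimize}\ \ \max_j\{f_j(x_k)+f_j'(x_k)^Th\}\quad\text{subject to}\quad\|h\|_\infty\le\Lambda_k.\tag{2}$$

Under the Haar condition this iteration converges quadratically [12]. At a non-degenerate solution with only $s\le n$ active functions, the active functions agree along a valley of dimension $d=n+1-s$. In that case the algorithm changes to stage 2, a quasi-Newton iteration.

The evidence in [6] for the need of stage 2 concerns one rule for $\Lambda_k$. Small bounds are active near such a solution [6, Lemma 2], and the rule at most halves them, so stage 1 cannot finish quickly. On one test problem it uses 2466 evaluations where the combined method uses 74.

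We ask whether a better rule could make stage 2 unnecessary. There is some reason to hope so. If the cube in (2) is replaced by a Euclidean ball, suitable radii solve the model problems of Section 2 in $d$ monotone steps, whatever the condition number $\kappa$ of the reduced Hessian.

For the cube the situation is very different. The following results hold for **every** sequence of bounds, provided that (2) is solved at a vertex and the starting point lies in the valley.

1. If $F$ may not increase, then every straight valley of dimension $d\ge2$ carries problems with convergence factor at least $1-C/\kappa$, from all starting points off one line (Theorem 1).
2. If $F$ may increase but must recover within $M$ steps, a bound of the same form holds from almost every starting point in a suitable valley of dimension $2\lceil\log_2(M+2)\rceil$ (Theorem 2).
3. With no descent requirement, there are strictly convex problems in $n=8L^2$ variables, and starting points, for which halving the objective error takes at least $2^L$ steps (Theorem 3). These problems are very ill-conditioned.
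4. With no descent requirement and any fixed $\delta>0$, halving the objective error can take $\kappa^{1-\delta}$ steps, with $d=O(\log\kappa)$ and $n$ polynomial in $\kappa$ (Theorem 4).

In the first two results $C$ depends on the valley but not on $\kappa$. An exact line search matches these two results up to the constant, and matches the fourth up to a factor $O(\kappa^\delta\log\kappa)$.

Earlier rate results for methods of this kind concern particular rules. Ferris and Zavriev [4] prove linear convergence of a successive LP method with an Armijo rule. Yuan [17] gives an example of merely linear convergence for trust region methods in nonsmooth optimization. Anikin et al. [2] defeat a sign-based box method with geometrically decreasing radii by means of a nearly rank-one Hessian, a device that we also use in Theorem 1.

For Euclidean gradient steps, the choice of step lengths alone does give acceleration; see Young [16] and Altschuler and Parrilo [1]. The recent limits on such acceleration in [7, 10, 15] fix the schedule first and then choose the function. The non-Euclidean oracle bounds of Guzmán and Nemirovski [5] also choose the function after the method, and they require the dimension to be at least the number of steps. Here the problem is fixed first, the rule may know it completely, and the number of steps far exceeds the dimension of the valley.

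Theorem 4 is also a lower bound for greedy coordinate descent [13] with arbitrary positive step lengths. The examples of Stich, Raj and Jaggi [14] concern that method with its usual step. The nested scales and the deformed cube in Section 3.2 are in the tradition of Klee and Minty [9]. We know of no earlier lower bound for (2) that covers all choices of $\Lambda_k$.

## 2. Details of the iteration

Unmarked norms are Euclidean. Step $k$ leads from $x_k$ to $x_{k+1}$.

### 2.1. LP sequences

An *LP sequence* satisfies $x_{k+1}=x_k+h_k$, where $h_k$ is an extreme point of the solution set of (2) for some $\Lambda_k>0$. Both the bound and the choice among optimal extreme points are arbitrary.

The sequence has *$M$-step descent* if for every $k$ there is a $t$ with

$$k<t\le k+M,\qquad F(x_t)\le F(x_k).\tag{3}$$

Stage 1 of [6], with any rule for $\Lambda_k$, has 1-step descent once rejected steps are deleted. Condition (3) also holds if the best value so far must be improved every $M$ steps, in the manner of the watchdog technique [3].

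### 2.2. Problems with a straight valley

Let $T\subseteq\mathbb R^n$ be a subspace of dimension $d\ge1$, and put $s=n+1-d$. Choose $z_1,\dots,z_s$ that span $T^\perp$ and have sum zero. Let $f$ be smooth and convex with bounded gradient. Assume that $f(0)=0$, $f'(0)=0$, and $f>0$ on $T\setminus\{0\}$. We take $m=s$ and

$$f_j(x)=f(x)+\gamma z_j^Tx,\qquad j=1,\dots,s,\tag{4}$$

with $\gamma>0$.

The unique minimizer of $F$ is $0$, and $F(0)=0$. Up to a factor, the only linear relation among the $z_j$ is that their sum vanishes. Hence all $s$ functions are strongly active, and the solution is non-degenerate in the sense of [6]. The valley is $T$, and the reduced Hessian is the restriction of $f''(0)$ to $T$. We denote its condition number by $\kappa$.

Let $P=\{h\in T:\|h\|_\infty\le1\}$, and let $V$ be the set of vertices of $P$.

**Lemma 1.** *If $\gamma$ is large enough, then at every $x_k\in T$ the steps allowed in an LP sequence are exactly the vectors $-\Lambda_kv$, where $v\in V$ maximizes $f'(x_k)^Tv$ over $P$. In particular, a sequence started in $T$ stays in $T$.*

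**Proof.** The function $\max_jz_j^Th$ vanishes on $T$ and is at least $c_0\operatorname{dist}(h,T)$ for some $c_0>0$. Take $\gamma>2\sup\|f'\|_1/c_0$.

Suppose that $h$ is feasible in (2) and has distance $\rho>0$ from $T$. Project $h$ onto $T$ and multiply the result by $\Lambda_k/(\Lambda_k+\rho)$. This gives a feasible $h'\in T$ with $\|h'-h\|_\infty\le2\rho$. The objective of (2) decreases by at least $(\gamma c_0-2\|f'(x_k)\|_1)\rho>0$. So all solutions lie in $T$, where (2) minimizes $f'(x_k)^Th$ over $\Lambda_kP$. ∎

We always take $\gamma$ this large. Put $\varphi(t)=\sqrt{1+2t}-1$. A quadratic form $q\ge0$ on $T$ is extended to $\mathbb R^n$ by orthogonal projection. The function $\varphi(q(x))$ is then convex and analytic, and has bounded gradient.

When $q$ is positive definite on $T$, we call (4) with $f=\varphi(q)$ a *model problem*. Its reduced Hessian is $H=q''$. Its gradient $f'$ is a positive multiple of $q'$, and on $T$ the objective $F$ is an increasing function of $q$. We may therefore work with $q$ in place of $F$. By concavity,

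$$\varphi(\lambda t)\ge\lambda\varphi(t),\qquad0\le\lambda\le1,\ t\ge0.\tag{5}$$

### 2.3. Two upper bounds

Let $\rho_1$ and $\rho_2$ be the least and greatest values of $\|h\|$ over $h\in T$ with $\|h\|_\infty=1$. Put $\nu=(\rho_2/\rho_1)^2$, so that $\nu\le n$. We record two standard facts for comparison.

**Proposition 1.** *Consider a model problem and a point $x_0\in T$.*

(i) *Some LP sequence satisfies $q(x_{k+1})\le(1-1/(\nu\kappa))\,q(x_k)$ as long as $x_k\ne0$. It halves $F$ within $\lceil2\nu\kappa\rceil$ steps.*

(ii) *If the Euclidean norm is used in (2), suitable bounds give the solution in at most $d$ steps, none of which increases $F$.*

**Proof.** Put $g=Hx_k$. An optimal vertex satisfies $g^Tv\ge\rho_1\|g\|$. An exact line search therefore reduces $q$ by

$$\frac{(g^Tv)^2}{2v^THv}\ge\frac{\|g\|^2}{2\nu\|H\|}\ge\frac{q(x_k)}{\nu\kappa}.$$

Since $\varphi(t/4)\le\varphi(t)/2$, this gives (i).

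For the Euclidean norm, the argument of Lemma 1 shows that the step can be any positive multiple of $-g$. Take $x_{k+1}=(I-H/\lambda_{k+1})x_k$, where $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $H$. Each step removes one eigencomponent and enlarges none. ∎

## 3. Convergence properties

### 3.1. Descent at every step

**Theorem 1.** *Let $T$ be any subspace of dimension $d\ge2$. There are a line $T_0\subset T$, a constant $C$, and model problems on $T$ with arbitrarily large $\kappa$, such that every LP sequence in $T$ with 1-step descent satisfies*

$$\|x_k\|\ge(1-C/\kappa)^k\operatorname{dist}(x_0,T_0),\qquad k\ge0.$$

**Proof.** Choose a unit vector $e\in T$ such that $e^Tv\ne0$ for all $v\in V$ and $e^Tv$ has a unique maximizer $v_0\in V$. Put $T_0=\mathbb Rv_0$ and

$$q(x)=\tfrac12(e^Tx)^2+\tfrac12\omega\|x\|^2,$$

so that $\kappa=1+1/\omega$. Below, $C$ denotes constants independent of the small number $\omega>0$.

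A step along $\pm v_0$ leaves the distance to $T_0$ unchanged. Suppose that a vertex $v\ne\pm v_0$ is used at $x$, and put $g=(e^Tx)e+\omega x$. Optimality gives $|g^Tv_0|\le g^Tv$, whence

$$|e^Tx|\,(e^Tv_0-|e^Tv|)\le\omega\|x\|(\|v\|+\|v_0\|).$$

Thus $|e^Tx|\le C\omega\|x\|$ and $\|g\|\le C\omega\|x\|$. Since $q$ does not increase,

$$\Lambda\le\frac{2g^Tv}{v^THv}\le\frac{2g^Tv}{(e^Tv)^2}\le C\omega\|x\|.$$

Because $e^Tv_0\ne0$, we have $\|x\|\le C(|e^Tx|+\operatorname{dist}(x,T_0))$. For small $\omega$ this gives $\|x\|\le C\operatorname{dist}(x,T_0)$. So the step removes at most a fraction $C\omega$ of the distance to $T_0$. ∎

This obstruction can sometimes be passed by a long uphill step followed by a correction (see Example 1). We next construct problems in which the correction takes exponentially many steps.

### 3.2. A valley with nested levels

Let $L\ge2$ and $c=1/(2L)$. Write $u\in\mathbb R^{2L}$ as $(u^1,\dots,u^L)$, and call $u^i\in\mathbb R^2$ its $i$th *level*. Define

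$$Q=\Big\{u:\ \|u^i\|_\infty+c\sum_{l>i}\|u^l\|_1\le1,\quad i=1,\dots,L\Big\}.\tag{6}$$

**Lemma 2.** *There are a subspace $T\subseteq\mathbb R^n$ and a linear map $u:T\to\mathbb R^{2L}$ with $u(P)=Q$, in each of the following sizes:*

(a) *$d=2L$ and $n<4^L$;*

(b) *$d=4L^2$ and $n=8L^2$.*

**Proof.** Index the $2L$ scalar coordinates by $\alpha$. Put $\chi_{\alpha\alpha'}=1$ if the level of $\alpha'$ is greater than that of $\alpha$, and $\chi_{\alpha\alpha'}=0$ otherwise.

For (a), let the coordinates of $x$ be the distinct linear forms $u_\alpha+c\sum_{\alpha'}\pm\chi_{\alpha\alpha'}u_{\alpha'}$. There are $2(4^L-1)/3$ of them. The map $u\mapsto x$ is injective, and $\|x\|_\infty\le1$ exactly when $u\in Q$.

For (b), introduce $4L^2$ variables $y_{\alpha\alpha'}$ and put $u_\alpha=c\sum_{\alpha'}y_{\alpha\alpha'}$. Let $x$ have the $8L^2$ coordinates $y_{\alpha\alpha'}\pm\chi_{\alpha\alpha'}u_{\alpha'}$. The map $y\mapsto x$ is injective, and $\|x\|_\infty\le1$ means that

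$$|y_{\alpha\alpha'}|\le1-\chi_{\alpha\alpha'}|u_{\alpha'}|\quad\text{for all }\alpha,\alpha'.\tag{7}$$

Averaging over $\alpha'$ gives $u\in Q$. Conversely, let $u\in Q$. The right-hand sides of (7) are non-negative, and their average over $\alpha'$ is at least $|u_\alpha|$. So we can choose numbers $y_{\alpha\alpha'}$ that satisfy (7) and have average $u_\alpha$. ∎

Fix either realization. We choose a $2\times2$ matrix $\Theta$ with $\|\Theta\|\le c/8$ such that

$$\det\big(u^{l-1}(v)+\Theta u^l(v),\ u^{l-1}(v')\big)\ne0$$

whenever $2\le l\le L$, $v,v'\in V$, $u^l(v)\ne0$ and $u^{l-1}(v')\ne0$. This is possible because these determinants are finitely many non-constant affine functions of $\Theta$.

By finiteness there is a $\sigma\in(0,1/4]$ with two properties. First, every non-zero $u^l(v)$ has norm at least $\sigma$. Second, if $l\ge2$ and $u^l(v)\ne0$, then $p=u^{l-1}(v)+\Theta u^l(v)$ satisfies

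$$\|p\|\ge\sigma\|u^l(v)\|,\qquad\operatorname{dist}\big(p,\mathbb Ru^{l-1}(v')\big)\ge4\sigma\|p\|\quad\text{for all }v'\in V.\tag{8}$$

Put $\varepsilon=\sigma^3/(8L\,2^L)$. For a positive definite $2\times2$ matrix $E$, to be chosen later, define

$$a^i=u^i+\Theta u^{i+1}\ \ (i<L),\qquad q=\tfrac12\sum_{i<L}\varepsilon^i\|a^i\|^2+\tfrac12(u^L)^TEu^L.\tag{9}$$

Let $r^i=\varepsilon^ia^i$ for $i<L$, let $r^L=Eu^L$, and put $R=\max_i\|r^i\|$. The gradient of $q$ with respect to $u$ has levels $g^i=r^i+\Theta^Tr^{i-1}$, where $r^0=0$. Hence

$$\|g^i-r^i\|\le cR/8.\tag{10}$$

A subscript $k$ denotes evaluation at $x_k$. The *depth* of a step $-\Lambda_kv$, $v\in V$, is the greatest $l$ with $u^l(v)\ne0$, or $0$ if there is none. The step is *nearly greedy* if

$$g_k^Tu(v)\ge\max_{u\in Q}g_k^Tu-c\sigma R_k/4.\tag{11}$$

All LP steps for $f=\varphi(q)$ are nearly greedy. The tolerance will allow us to perturb $f$ in Theorem 3.

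The next lemma says that a level can move only when the preceding levels have small residuals.

**Lemma 3.** *If step $k$ is nearly greedy and has depth $l\ge1$, then*

$$R_k\le4L\max_{l'\ge l}\|r_k^{l'}\|.$$

**Proof.** We omit $k$. We may assume that $R=\|r^i\|$ with $i<l$. Modify $u=u(v)$ by replacing $u^l$ with zero and adding $c\|u^l\|_1\operatorname{sign}(g^i)$ to $u^i$.

The new point lies in $Q$. In the $i$th constraint of (6), the increase is at most the decrease. In each earlier constraint the change is at most $c(2c-1)\|u^l\|_1\le0$. The left-hand sides of the later constraints do not increase.

The modification increases $g^Tu$ by at least $\|u^l\|_1(c\|g^i\|-\|g^l\|)$. Since $\|u^l\|_1\ge\sigma$, (11) gives $c\|g^i\|\le\|g^l\|+cR/4$. By (10),

$$7cR/8\le\|r^l\|+3cR/8.$$

Thus $R\le4L\|r^l\|$. ∎

For $0\le i<L$, we call an interval $[k,t]$ with $k<t$ an *$i$-episode* if step $k$ has depth $i+1$, steps $k+1,\dots,t-1$ have depth at most $i$, and

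$$\max(R_k,R_t)\le\sigma^2\varepsilon^i\,\|u^{i+1}_{k+1}-u^{i+1}_k\|.\tag{12}$$

Thus an episode consists of a long step and its correction.

**Lemma 4.** *An $i$-episode of nearly greedy steps has length $t-k\ge2^{i+1}-1$.*

**Proof.** The case $i=0$ is trivial. Let $i\ge1$. We may assume that $t-k<2^L$. We shall find two $(i-1)$-episodes after step $k$.

Put $p=a^i_{k+1}-a^i_k$. By (8) and (12),

$$\max(R_k,R_t)\le\sigma\varepsilon^i\|p\|,\qquad\|a^i_k\|,\ \|a^i_t\|\le\sigma\|p\|.$$

After step $k$, only steps of depth $i$ change $a^i$, and each changes $a^i$ and $u^i$ by the same vector. List these changes as $\Delta_1,\Delta_2,\dots$ in order of decreasing norm. Then

$$\Big\|p+\sum_j\Delta_j\Big\|\le2\sigma\|p\|.\tag{13}$$

In particular the list is not empty. Put $S=\sum_{j\ge2}\|\Delta_j\|$. By (8), $\|p+\Delta_1\|\ge4\sigma\|p\|$, so $S\ge2\sigma\|p\|$. Hence $\Delta_2$ exists, and $\|\Delta_2\|\ge S/2^L$.

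From (13) we also obtain $\|\Delta_1\|\le(1+2\sigma)\|p\|+S$. For $k<\tau\le t$ it follows that

$$\|a^i_\tau\|\le\|a_t^i\|+\|\Delta_1\|+S\le2\|p\|+2S\le2S/\sigma.$$

The residuals $r^l$ with $l>i$ are constant for $k<\tau\le t$, so their norms are at most $R_t\le\varepsilon^iS/2$. If step $\tau<t$ has depth $i$, Lemma 3 therefore gives

$$R_\tau\le8L\varepsilon^iS/\sigma\le\sigma^2\varepsilon^{i-1}\|\Delta_2\|.$$

The same bound holds for $R_t$.

Consequently each of the two steps producing $\Delta_1$ and $\Delta_2$ begins an $(i-1)$-episode. That episode ends at the next step of depth $i$, or at $t$ if there is none before $t$. The two episodes have no step in common, so by induction $t-k\ge1+2(2^i-1)$. ∎

Put $C_0=\sigma^{-2}\varepsilon^{1-L}$. This number does not depend on $E$.

**Lemma 5.** *Suppose that step $k$ has depth $L$ and that $k<t\le k+2^L-2$. Suppose also that steps $k,\dots,t-1$ are nearly greedy and that only the first has depth $L$. Then $D=\|u^L_{k+1}-u^L_k\|$ satisfies*

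$$D\le C_0\max(R_k,R_t).\tag{14}$$

*If in addition step $t$ is nearly greedy of depth $L$, and $8LC_0\|E\|\le1$, then*

$$D\le8LC_0\|E\|\,\|u^L_k\|.\tag{15}$$

**Proof.** By Lemma 4 the interval is too short to be an $(L-1)$-episode, so (12) fails. This gives (14). Under the additional assumptions, Lemma 3 bounds both $R_k$ and $R_t$ by $4L\|E\|(\|u_k^L\|+D)$. Substitution in (14) gives (15). ∎

### 3.3. Iterations that may go uphill

**Theorem 2.** *Let $M\ge1$ and $L=\lceil\log_2(M+2)\rceil$. There are a subspace $T\subset\mathbb R^n$ with $d=2L$ and $n<4(M+2)^2$, a proper subspace $T_0\subset T$, a constant $C$, and model problems on $T$ with arbitrarily large $\kappa$, with the following property. Every LP sequence with $M$-step descent and $x_0\in T\setminus T_0$ satisfies*

$$\|x_k\|\ge c_1(1-C/\kappa)^k,\qquad k\ge0,$$

*where $c_1=c_1(x_0)>0$.*

**Proof.** Use realization (a) and (9) with $E=\omega I$, and put $T_0=\{x\in T:u^L=0\}$. Below, $C$ denotes constants independent of the small number $\omega$. The form $q$ is positive definite on $T$, and $\kappa$ lies between two constant multiples of $1/\omega$.

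Only steps of depth $L$ change $u^L$. Let step $k$ be such a step, and put $U=\|u_k^L\|$ and $D=\|u^L_{k+1}-u^L_k\|$. It suffices to prove that $D\le C\omega U$.

Let $t>k$ be the first index at which either step $t$ has depth $L$ or $q(x_t)\le q(x_k)$. By (3), $t\le k+M\le k+2^L-2$. If step $t$ has depth $L$, we apply (15).

Otherwise $q(x_t)\le q(x_k)$. Let $\hat q=q-\frac12\omega\|u^L\|^2$. Lemma 3 gives $R_k\le4L\omega U$, and hence $\hat q(x_k)\le C\omega^2U^2$. Since $u_t^L=u_{k+1}^L$,

$$\hat q(x_t)\le\hat q(x_k)+\tfrac12\omega\big(U^2-\|u_t^L\|^2\big)\le C\omega^2U^2+\omega UD.$$

Moreover, $R_t^2\le2\hat q(x_t)+\omega^2(U+D)^2$. Now (14) yields

$$D^2\le C(\omega^2U^2+\omega UD+\omega^2D^2).$$

For small $\omega$ this implies $D\le C\omega U$. ∎

We now drop the descent requirement altogether.

**Theorem 3.** *For every $L\ge2$ there is a problem (4) in $n=8L^2$ variables, with analytic strictly convex functions and a positive definite reduced Hessian, and a point $x_0\in T$, such that every LP sequence from $x_0$ satisfies*

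$$F(x_k)>\tfrac12F(x_0)\qquad\text{for all }k<2^L.\tag{16}$$

*There is also a model problem with $d=2L$ and $n<4^L$ for which (16) holds from starting points in $T$ arbitrarily near the solution.*

**Proof.** We begin with either realization. Choose orthonormal vectors $e,e'\in\mathbb R^2$ such that $e$ is parallel to no non-zero $u^L(v)$, $v\in V$. Put $E_0=ee^T+Ke'e'^T$ and $|z|_0=(z^TE_0z)^{1/2}$. For $z=\lambda e+\mu e'$ with $\mu\ne0$,

$$\min_{t\in\mathbb R}|e+tz|_0^2=\frac{K\mu^2}{\lambda^2+K\mu^2}.$$

We can therefore fix $K$ so large that

$$|e+tu^L(v)|_0\ge0.95\qquad\text{for all }t\in\mathbb R,\ v\in V.\tag{17}$$

Take $E=\omega E_0$. Choose $x_0\in T$ with $u^L=e$ and $a^i=0$ for $i<L$. Then $q(x_0)=\omega/2$.

Let $k<2^L$, and suppose that steps $0,\dots,k-1$ are nearly greedy. Any two of their indices differ by at most $2^L-2$. So (15) applies to all the steps of depth $L$ among them except the last. For sufficiently small $\omega$, independent of the sequence, these steps together move $u^L$ by at most $0.05$ in the norm $|\cdot|_0$. The last step of depth $L$, if there is one, adds a multiple of some $u^L(v)$. By (17), $|u_k^L|_0\ge0.9$, and so

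$$q(x_k)\ge0.81\,q(x_0).\tag{18}$$

Fix such an $\omega$. In realization (a), take $f=\varphi(q)$. All steps are nearly greedy, and (16) follows from (18) and (5). By homogeneity, the same argument applies to every positive multiple of $x_0$. This proves the second assertion.

In realization (b), the form $q$ is only semidefinite on $T$, and we take

$$f(x)=\varphi(q(x))+\eta\big(\sqrt{1+\|x\|^2}-1\big),\qquad\eta>0.$$

This function is analytic and strictly convex, its gradient is bounded, and $f''(0)$ is positive definite. The vector $\sqrt{1+2q}\,f'$ differs from $q'$ by at most $\eta\sqrt{1+2q}$ in norm. Since $u(P)=Q$ and $P$ has diameter at most $2\sqrt n$, the vertex of any LP step satisfies

$$g^Tu(v)\ge\max_{u\in Q}g^Tu-2\eta\sqrt n\,\sqrt{1+2q}.$$

We have $q\le CR^2$ for a constant $C$ independent of $\eta$. Thus $\sqrt{1+2q}/R$ is bounded on the set where (18) holds. For small $\eta$, every LP step from a point of that set is nearly greedy.

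By induction, (18) holds for all $k<2^L$. Hence $F(x_k)\ge0.81\,\varphi(q(x_0))$, which exceeds $F(x_0)/2$ when $\eta$ is small. ∎

### 3.4. Dependence on the condition number

In (9), consecutive weights differ by a factor larger than $2^L$. The number of steps in Theorem 3 is therefore small compared with $\kappa$. To come close to the upper bound of Proposition 1 we use wider levels, with weights whose ratio is proportional to the width.

Let $\beta,L\ge2$ be integers, and put $b=20\beta$, $d=bL$ and $n=2^{d-1}$. To $u\in\mathbb R^d$ associate the vector $x\in\mathbb R^n$ with coordinates $u_1\pm u_2\pm\dots\pm u_d$. These vectors form the subspace $T$, and

$$\|x\|_\infty=\|u\|_1,\qquad\|x\|^2=n\|u\|^2.$$

Thus $\nu=d$. By Lemma 1, an LP step for a model problem selects a coordinate of $u$ whose partial derivative is largest in modulus. It moves that coordinate an arbitrary distance in the direction opposite to the derivative.

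Split $u$ into levels $u^1,\dots,u^L\in\mathbb R^b$. Let $\mathbf 1$ be the vector of ones, put $w_i=(64b)^{-i}$ and $u^{L+1}=0$, and define

$$a^i=u^i+\frac{\mathbf 1^Tu^{i+1}}{4b}\,\mathbf 1,\qquad q=\tfrac12\sum_{i=1}^Lw_i\|a^i\|^2.\tag{19}$$

The map $u\mapsto a$ differs from the identity by an operator of norm $1/4$. Hence

$$\tfrac13(1280\beta)^{L-1}\le\kappa\le3(1280\beta)^{L-1}.\tag{20}$$

In this subsection we put $r^i=w_ia^i$, $R=\max_i\|r^i\|_\infty$ and $S^i=w_i\mathbf 1^Tu^i$. The components of $r^i$ satisfy

$$r^i_j=w_iu^i_j+16S^{i+1}.\tag{21}$$

The gradient has levels $g^i=r^i+(\mathbf 1^Tr^{i-1})\mathbf 1/(4b)$, where $r^0=0$. So $\|g-r\|_\infty\le R/4$, and the selected derivative has modulus at least $3R/4$.

We consider only steps from non-zero points, and we say that a step has *level* $i$ if it changes some $u^i_j$. For such a step,

$$|r^i_j|\ge R/2\ \text{ before the step, and }r^i_j\text{ moves towards zero, possibly passing it.}\tag{22}$$

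The step changes $r^i_j$ and $S^i$ by the same amount.

Let $0\le i<L$. The *checkpoints* of an interval $[k_0,k_1]$ are its endpoints and the indices of its steps of level greater than $i$. The interval is an *$i$-passage* if, for some $\Gamma>0$,

$$R_k\le\Gamma\ \text{ at all checkpoints},\qquad|S^{i+1}_{k_1}-S^{i+1}_{k_0}|\ge\Gamma/4.\tag{23}$$

Unlike an episode, a passage may make its displacement through many short steps.

**Lemma 6.** *An $i$-passage contains at least $\beta^i$ steps.*

**Proof.** The case $i=0$ is trivial. For $i\ge1$ we show that an $i$-passage contains $\beta$ $(i-1)$-passages with no steps in common.

*Normalization.* Suppose that a single step changes $S^{i+1}$ by more than $\Gamma/4$. We then restrict attention to the interval from that step to the next checkpoint, and replace $\Gamma$ by four times the modulus of the change. This is again an $i$-passage. So we may assume that no step changes $S^{i+1}$ by more than $\Gamma/4$. By scaling we take $\Gamma=1$.

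Write $r=r^i$. At checkpoints $\|r\|_\infty\le1$. By (21), a step of level greater than $i$ leaves $\|r\|_\infty\le5$. Summing (21) over $j$ gives

$$|S^i_{k_1}-S^i_{k_0}|\ge4b-2b=40\beta.\tag{24}$$

Mark the checkpoints and the indices of steps of level $i$. The marks divide the interval into *stretches*. Only the first step of a stretch can change $r$, $S^i$ or $S^{i+1}$. By (22) and (23),

$$R\le\max(1,2\|r\|_\infty)\quad\text{at every mark.}\tag{25}$$

*Wild stretches.* Call a step of level $i$ *wild* if it reverses the sign of its component $r_j$ and leaves $|r_j|>5$. A stretch is wild if its first step is wild. Let $W$ be the number of wild steps.

Suppose that a wild step changes $r_j$ by an amount of modulus $\Delta$, so that $\Delta>5$. By (22), $R\le2\Delta$ before the step, and thus $\|r\|_\infty\le2\Delta$ after it. By (25), $R\le4\Delta$ at the next mark. So every wild stretch is an $(i-1)$-passage, with $\Gamma=4\Delta$.

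*Calm stretches.* Call a stretch *calm* if it is not wild and begins with $\|r\|_\infty\le10$. It then also ends with $\|r\|_\infty\le10$, so the next stretch is calm or wild. The calm stretches therefore form at most $W+1$ runs of consecutive stretches.

Within a run, $R\le20$ at all marks, and each stretch changes $S^i$ by at most 15. Cut the run at a mark whenever the net change of $S^i$ since the previous cut reaches modulus 5. Each completed piece is an $(i-1)$-passage with $\Gamma=20$, and its net change has modulus less than 20. A run with net change $D$ thus contains at least $(|D|-5)/20$ such passages.

*The change outside the runs.* Let $\psi(t)$ be the point of $[-10,10]$ nearest to $t$, and put

$$Z=\sum_j\psi(r_j)-16bS^{i+1}.$$

By (21), $Z=S^i$ at $k_0$, at $k_1$, and throughout the runs.

A stretch that is not calm begins with a step of level $i$. If that step is wild, it changes $Z$ by at most 20. Otherwise it starts with $\|r\|_\infty>10$, so by (22) it acts on a component with $|r_j|>5$.

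A component can leave $[-5,5]$ only through a wild step. While it is outside, there is no checkpoint, so it changes only through its own steps. Until it returns to $[-5,5]$ or undergoes another wild step, it moves in one direction and passes zero by at most 5. These moves change $\psi(r_j)$ by at most 15 in total, and we charge them to the preceding wild step on that component.

The stretches that are not calm therefore change $Z$ by at most $35W$ in total.

*Counting.* By (24), the moduli of the net changes over the runs add up to at least $40\beta-35W$. So the number of passages found in the runs is at least

$$\frac{40\beta-35W-5(W+1)}{20}=2\beta-2W-\tfrac14.$$

This number is a non-negative integer. Adding the wild stretches, we obtain at least $W+\max(0,2\beta-2W)\ge\beta$ passages with no steps in common. ∎

**Theorem 4.** *For the model problem (19) there are points $x_0\in T$, arbitrarily near the solution, from which every LP sequence satisfies*

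$$F(x_k)>\tfrac12F(x_0)\qquad\text{for all }k\le\beta^{L-1}.$$

*Consequently, for each $\delta>0$ there are model problems with $\kappa\to\infty$, $d=O(\log\kappa)$ and $n=\kappa^{O(1)}$, and starting points in $T$, from which every LP sequence needs at least $\kappa^{1-\delta}$ steps to halve $F$. The implied constants depend on $\delta$.*

**Proof.** Take $x_0$ with $r^L=\mathbf 1$ and $r^i=0$ for $i<L$. By homogeneity, the argument also covers its positive multiples.

Let $t$ be the first index with $q(x_t)\le q(x_0)/2$, if there is one. At $x_t$ we have $\|r^L\|^2\le b/2$. So there is a last step $\tau<t$ of level $L$. We claim that $[0,\tau]$ contains an $(L-1)$-passage.

Suppose first that a step of level $L$ before $\tau$ changes a component $r^L_j$ by an amount of modulus $\Delta\ge|r_j^L|$. By (22), $R\le2\Delta$ before this step, and $\|r^L\|_\infty\le2\Delta$ after it. Hence $R\le4\Delta$ at the next step of level $L$. The interval between the two steps is a passage.

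Otherwise all components of $r^L$ stay in $(0,1]$ up to time $\tau$. Then $R\le2$ at all checkpoints of $[0,\tau]$. Only one component changes between $\tau$ and $t$, so the Cauchy–Schwarz inequality gives $S^L_\tau\le1+b/\sqrt2$. Since $S^L_0=b\ge40$, (23) holds with $\Gamma=2$. This proves the claim.

Lemma 6 now gives $t>\tau\ge\beta^{L-1}$, and the first assertion follows from (5). For the second, fix $\beta$ with $\log\beta/\log(1280\beta)>1-\delta$, let $L\to\infty$, and use (20). ∎

By Proposition 1, $\lceil2d\kappa\rceil$ steps suffice to halve $F$ on these problems, so the exponent of $\kappa$ cannot be raised above 1.

In the variables $u$, the proof concerns greedy coordinate descent on the quadratic $q$, with no auxiliary dimensions. Taking $\beta=3$ shows that this method can need more than $3^{d/60-1}$ steps to halve a positive definite quadratic in $d$ variables, whatever positive step lengths are used.

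## 4. Examples

Three small examples show the role of the hypotheses in Theorem 1.

**Example 1.** Let $n=2$, $m=1$ and $T=\mathbb R^2$. Write $x=\alpha(1,1)^T+\xi(1,-1)^T$, and put

$$a=\alpha+\xi/2,\qquad q=\tfrac12a^2+\tfrac12\omega\xi^2,\qquad\omega=10^{-4}.$$

An LP step changes either $\alpha$ or $\xi$. The corresponding derivatives are $a$ and $a/2+\omega\xi$. So $\xi$ can change only when $|a|\le2\omega|\xi|$, and descent then requires $\Lambda\le16\omega|\xi|$. With 1-step descent, every rule needs more than 7000 steps to reduce $|\xi|$ by a factor $10^5$.

Without the descent test, start at $(\alpha,\xi)=(-1/2,1)$. The bounds $\Lambda_0=1$ and $\Lambda_1=1/2$ give the solution in two steps. The first of them multiplies $q$ by 2500.

**Example 2.** Take the same problem and starting point, with $\Lambda_0=\omega/(3/4+\omega)$. This step decreases $q$ and leads to $-a=a/2+\omega\xi>0$. The next LP has a whole edge of solutions. For a suitable $\Lambda_1$, one point of that edge is the step to the minimizer. So Theorem 1 needs the assumption that the solver returns a vertex.

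**Example 3.** In a model problem with $d=1$, the bound $\Lambda_0=\|x_0\|_\infty$ gives the solution in one step from any non-zero $x_0\in T$. So the assumption $d\ge2$ is also needed.

## 5. Conclusion

Slow convergence of LP iterations in a valley has been observed from [6] to recent work such as [8]. For vertex solutions and starting points in the valley, we have shown that no rule for the step bound removes it in general. With descent at every step, or within a fixed number of steps, the worst-case convergence factor is $1-\Theta(1/\kappa)$ in a suitable fixed valley. With no descent test, the number of steps can be exponential in $\sqrt n$, or nearly proportional to $\kappa$ in a valley of logarithmic dimension. A general guarantee of fast convergence therefore requires some change to the steps beyond the choice of $\Lambda_k$, such as the second stage of Hald and Madsen.

Theorems 3 and 4 concern a finite, though long, part of the iteration. We do not know whether a single problem with a positive definite reduced Hessian can exclude eventual superlinear convergence when no descent is required. Nor do we know whether $\sqrt n$ can be replaced by $n$ in the exponent.
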